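# Log-concavity of the $h$-depth for point process at logarithmic bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point process can be ranked by smoothing it into a curve and applying the functional $h$-depth. This depth may have several local maxima, and then it gives no center-outward order. We determine, up to an absolute constant, the bandwidth at which this defect disappears for independent events. If $X$ is a sum of $n$ independent random vectors of norm at most one in a Hilbert space, then $z\mapsto \mathbb E\exp(-|z-X|^2/2h)$ is log-concave once $h\ge C\log(n+1)$. In other words, Gaussian noise of variance $C\log(n+1)$ makes every such sum log-concave, in every dimension. The classical sufficient condition is $h\ge n^2$, and the order $\log n$ is optimal. We also find the Hessian of the log-depth at every point, up to a factor $1+O(h^{-1/3})$. For any Poisson process with $\lambda$ expected events and any bounded kernel, a bandwidth of order $\log\lambda$ then gives a unique deepest curve, from which the depth decreases along every ray. The proof also gives rapid mixing for Ising models with a repulsive positive semidefinite interaction of any rank and small diagonal.

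*Keywords:* statistical depth, point process, $h$-depth, log-concavity, Gaussian smoothing, spectral independence

## 1 Introduction

A statistical depth orders observations from the center of a distribution outward. The idea goes back to Tukey (1975). Zuo and Serfling (2000) listed what such an order requires, in particular a maximum at the center and a decrease along every ray from it. For functional data, a common choice is the $h$-depth of Cuevas, Febrero and Fraiman (2007). Wynne and Nagy (2021) identified it with a kernel mean embedding and developed its sampling theory. Its geometry is less well understood. Nieto-Reyes and Battey (2016) note that it is a local depth for small $h$, and that monotonicity can be expected only when $h$ is large enough.

For point processes, Liu and Wu (2017) combined a weight for the number of events with a depth for their times. Later constructions include those of Qi, Chen and Wu (2021) and Zhou, Ma and Wu (2022). Xu, Wang and Wu (2021) treated counts and times together, by placing a kernel at each event and taking the $h$-depth of the resulting curve. They proved continuity, invariance and vanishing at infinity. They could not guarantee a center or monotonicity, so they introduced a modified depth that is a function of the distance to a Karcher mean. That depth retains nothing of the distribution except its center. This leaves open when the original $h$-depth gives a center-outward order.

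A smoothed process is a sum of kernels, so the question concerns Gaussian smoothing of sums. A law supported in a ball of radius $R$ becomes log-concave after convolution with a Gaussian of variance $R^2$; see Lee and Vázquez (2003) and Bardet, Gozlan, Malrieu and Zitt (2018). For $n$ summands of norm at most one, this requires $h\ge n^2$. Perturbative arguments, which need the Gram matrix of the summands to be small compared with $h$, require $h$ of order $n$ in general. At such bandwidths the smoothing dominates the covariance of the data. Finer results are known for convolution powers of a fixed law in a fixed dimension (Odlyzko and Richmond, 1985; Bobkov and Marsiglietti, 2020), but they are not uniform in the law or the dimension.

We show that $h\ge C\log(n+1)$ suffices for all independent bounded summands, and that this order is optimal. The proof alternates two steps. The first doubles the number of summands and loses a constant factor in three covariance estimates. It uses the trickle-down argument of Oppenheim (2018), in the covariance form found in Anari, Koehler and Vuong (2024). The second adds a constant to $h$ and recovers the lost factor. It splits the Gaussian in two, a device also used by Bauerschmidt and Bodineau (2019). This recovery step is the main new ingredient.

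Section 2 states the main results. Section 3 describes the shape of the depth and treats its sample version. Section 4 gives applications, and Section 5 lists open questions. The proofs are in the appendices.

## 2 Methods

### 2.1 $h$-depth on Smoothed Processes

Let $S$ be a finite point process on $[0,T]$ and $K$ a bounded measurable kernel. Put $k_x=K(\cdot-x)\in\mathbb L^2[0,T]$. The smoothed process is $f_S=\sum_{x\in S}k_x$. We use only the Hilbert structure, so we work in a real separable Hilbert space $\mathbb H$ with norm $|\cdot|$. Spatial and marked processes are therefore included.

**Definition 1.** The $h$-depth of $z\in\mathbb H$ with respect to a random vector $X\in\mathbb H$ is
$$D(z)=\mathbb E\exp\Big(-\frac{|z-X|^2}{2h}\Big).$$

For $X=f_S$, the number $D(f_s)$ is the depth that Xu, Wang and Wu (2021) assign to an observation $s$.

Write $V=-\log D$, $\theta=\nabla V$ and $H=\nabla^2V$. Let $P_z$ be the underlying probability reweighted by $e^{-|z-X|^2/2h}/D(z)$. Differentiation gives
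$$\theta(z)=\frac{z-\mathbb E_zX}{h},\qquad H(z)=\frac Ih-\frac{\operatorname{Cov}_z(X)}{h^2}.\tag{1}$$
The symbol $\preceq$ denotes the order of quadratic forms. The letters $C,c$ denote positive absolute constants, which may change from line to line unless they carry a subscript.

### 2.2 Desirable Properties

We study three properties.

- **Q1 (Unique center).** $D$ attains its maximum at a point $z_c$ and has no other critical point.
- **Q2 (Monotonicity).** For every $y\ne0$, the function $t\mapsto D(z_c+ty)$ is strictly decreasing on $[0,\infty)$.
- **Q3 (Convex central regions).** The sets $\{D\ge\alpha\}$ are convex.

Q1 and Q2 are the counterparts, in the space of curves and in the sense of Zuo and Serfling, of properties P4 and P5 of Xu, Wang and Wu (2021). The center is a curve, which need not be the smoothing of a single observation. We make no uniqueness claim inside the space of event sequences, where sequences of different lengths can tie.

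### 2.3 Processes with Independent Events

Let $X=X_1+\dots+X_n$ with independent summands, and define
$$A(z)=hI+\sum_{i=1}^n\operatorname{Cov}_z(X_i).$$
The summands are dependent under $P_z$, but $A(z)$ involves only their marginal laws.

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $X_1,\dots,X_n\in\mathbb H$ be independent with $|X_i|\le\kappa$, and let*
$$h\ge C_0\kappa^2\log(n+1).$$
*Then $\varepsilon:=C_1(\kappa^2/h)^{1/3}$ is at most $1/10$, and*
$$(1-\varepsilon)A(z)^{-1}\preceq H(z)\preceq(1+\varepsilon)A(z)^{-1}\qquad\text{for all }z\in\mathbb H.\tag{2}$$
*In particular, $V$ is strongly convex and Q1–Q3 hold.*

The proof is in Appendix A. The summands need not be identically distributed, symmetric or continuous. For $\mathbb H=\mathbb R^d$ and an independent standard Gaussian vector $G$, the theorem says that $X_1+\dots+X_n+\sqrt h\,G$ has a log-concave density.

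For point processes, take $X_i=k_x$ if the $i$th event occurs at time $x$, and $X_i=0$ if it does not occur. This covers binomial processes, Bernoulli spike trains, and templates whose events are independently jittered or deleted.

### 2.4 Poisson Process

A Poisson process has an unbounded number of events, so Theorem 1 does not apply directly. The next result is proved in Appendix B.

**Theorem 2.** *There are absolute constants $C_2,c_0>0$ with the following property. Let $S$ be a Poisson process with any intensity measure of finite mass $\lambda$. Let $X=f_S$, with $|k_x|\le\kappa$ for all $x$, and suppose that*
$$h\ge C_2\kappa^2\log(2+\lambda).$$
*Then Q1 and Q2 hold. Property Q3 holds for all $\alpha\ge\alpha_0:=\exp(-e^{c_0h/\kappa^2})$, and $V$ is strongly convex on $\{D\ge\alpha_0\}$.*

The logarithm is needed in both theorems, because the number of events is an integer. The following is proved in Appendix C.

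**Proposition 1.** *Fix $\gamma\in(0,1)$ and a vector $v$ with $|v|=\kappa$. Let $X=\nu v$, where $\nu$ is either binomial with parameters $(2m,1/2)$ or Poisson with integer mean $m$. For all large $m$, each of Q1–Q3 fails whenever*
$$1\le \frac h{\kappa^2}\le\frac{1-\gamma}{2\pi^2}\log m.$$

## 3 Asymptotic Theory

Since $\varepsilon\to0$ as $h/\kappa^2\to\infty$, inequality (2) determines the asymptotic shape of the depth. Define
$$\psi(\xi)=\frac h2|\xi|^2+\sum_{i=1}^n\log\mathbb E e^{\langle\xi,X_i-\mathbb EX_i\rangle},\qquad \psi^*(y)=\sup_\xi\{\langle\xi,y\rangle-\psi(\xi)\}.$$
Both functions are computed from the laws of the individual events.

**Theorem 3.** *Under the assumptions of Theorem 1, put $\delta=3\varepsilon$. For every $y\in\mathbb H$,*
$$(1+\delta)\,\psi^*\Big(\frac y{1+\delta}\Big)\le\log\frac{D(z_c)}{D(z_c+y)}\le(1-\delta)\,\psi^*\Big(\frac y{1-\delta}\Big).$$

This is a saddlepoint approximation whose error does not depend on the dimension or on $y$. As $y\to0$,
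$$\psi^*(y)\sim\tfrac12\langle y,(hI+\operatorname{Cov}X)^{-1}y\rangle .$$
Near its center, the $h$-depth therefore behaves like a regularized Mahalanobis depth. The modified depth of Xu, Wang and Wu (2021) uses $|y|^2/2h$ instead. The difference can be large, because $\operatorname{Cov}X$ can have eigenvalues of order $n$ while $h$ is of order $\log n$.

Let $\hat D_N$ be the sample $h$-depth of $N$ independent copies of $X$.

**Proposition 2.** *Assume the setting of Theorem 2, or that of Theorem 1 with $\alpha_0=0$. Fix $\alpha\in(\alpha_0,D(z_c))$. Almost surely, for all large $N$, the sets $\{\hat D_N\ge\alpha'\}$ with $\alpha'\ge\alpha$ are convex, and $\hat D_N$ has a unique maximizer $\hat z_N$. Moreover, $|\hat z_N-z_c|=O_P(N^{-1/2})$.*

Both results are proved in Appendix D.

## 4 Application Results

### 4.1 Bandwidth for the Gaussian Kernel

For the kernel $K(x)=c_1e^{-c_2x^2/T^2}$ of Xu, Wang and Wu (2021), we may take $\kappa^2=c_1^2T\sqrt{\pi/(2c_2)}$. The choice
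$$h=C_2\,c_1^2\sqrt{\pi/(2c_2)}\;T\log(2+\lambda)$$
gives a center and monotonicity for every homogeneous or inhomogeneous Poisson process with $\lambda$ expected events. It is proportional to $T$, so it preserves the invariance under linear changes of time proved in that paper.

### 4.2 Sampling from the Reweighted Law

By (1), the gradient and Hessian of the log-depth are moments under $P_z$. They can be estimated with the Gibbs sampler, which picks a uniform index $i$ and resamples $X_i$ given the other summands.

**Theorem 4.** *Under the assumptions of Theorem 1, suppose that the $X_i$ are finitely valued. For every $z$, the Gibbs sampler for $P_z$ has spectral gap at least $c\,n^{-1-\varepsilon}$.*

*In particular, let $J\succeq0$ be an $n\times n$ matrix with $J_{ii}\le1/h$, where $h\ge C_0\log(n+1)$. For every $b\in\mathbb R^n$, the Gibbs sampler for the Ising model*
$$\pi(\sigma)\propto\exp\big(-\tfrac12\langle\sigma,J\sigma\rangle+\langle b,\sigma\rangle\big),\qquad\sigma\in\{-1,1\}^n,$$
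*has spectral gap at least $c\,n^{-1-C_1h^{-1/3}}$.*

The proof is in Appendix E. The criterion of Eldan, Koehler and Zeitouni (2022) requires the spectrum of $J$ to lie in an interval of length less than one. Models with a few outlying eigenvalues have been treated by Koehler, Lee and Risteski (2022), Anari, Koehler and Vuong (2024), and Mikulincer and Sohn (2025). In Theorem 4 the rank of $J$ is unrestricted, and its norm may be of order $n/\log n$.

## 5 Summary and Future Work

For independent events and for Poisson processes, the original $h$-depth has a center and decreases away from it once the bandwidth is logarithmic in the number of events. This order is optimal, and at this bandwidth the depth still adapts to the covariance of the curves.

Our constants are large, so the results give the order of the bandwidth and not a numerical rule. We do not know whether the binomial example gives the best constant among summands of a given diameter. We also do not know whether a polynomial spectral gap in Theorem 4 holds with $h$ a large constant, since Proposition 1 does not rule this out. Processes with dependent events, such as renewal and Hawkes processes, remain to be studied.

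## Appendix A: Proof of Theorem 1

By scaling, assume $\kappa=1$. Approximate each $X_i$ almost surely by finitely valued functions of $X_i$ with values in the unit ball. By bounded convergence, $H(z)$ and $A(z)$ converge in operator norm. It is therefore enough to prove (2) for finitely valued summands in a finite-dimensional space.

### A.1 Notation and the inductive statement

A *system of size $n$* is a family of $n$ independent, finitely valued vectors $X_i$ in the unit ball of some $\mathbb R^d$. Their laws are denoted $\mu_i$. Adding zero summands shows that any statement about all systems of size $n$ applies to smaller systems. In this appendix, moments of the summands are taken under $P_z$.

Two closure properties will be used. Conditioning $P_z$ on $X_j=v$ gives the law $P_{z-v}$ of the system without $X_j$. Tilting $P_z$ by $e^{\langle\xi,X\rangle}$ gives $P_{z+h\xi}$.

Let $p_i(v)=p_i(v;z)=P_z(X_i=v)$, for $v$ in the support of $\mu_i$. Let $D_i=e^{-V_i}$ be the depth of the system without $X_i$. Then
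$$p_i(v;z)D(z)=\mu_i(v)D_i(z-v),\qquad \theta(z)=\sum_vp_i(v;z)\nabla V_i(z-v).\tag{3}$$
The second identity follows by summing the first over $v$ and differentiating. Consequently,
$$|\nabla_z\log p_i(v;z)|=|\theta(z)-\nabla V_i(z-v)|\le2\sup\|\nabla^2V_i\|.\tag{4}$$

For a family $a=(a_i)$ of real functions, we also write $a$ for the random variable $\sum_i a_i(X_i)$. Modulo constants, these families form a Hilbert space with norm
$$\|a\|^2=\sum_i\operatorname{Var}a_i(X_i).$$
For any function $F$ of the summands, put
$$\mathcal I(F)=\Big(\sum_i\operatorname{Var}\mathbb E[F\mid X_i]\Big)^{1/2}=\sup_{\|a\|\le1}\operatorname{Cov}(F,a).$$
Averaging the law of total variance over the conditioning index gives
$$\operatorname{Var}F=\frac1n\sum_j\mathbb E\operatorname{Var}(F\mid X_j)+\frac1n\mathcal I(F)^2.\tag{5}$$

Write $\Sigma_i=\operatorname{Cov}(X_i)$, so that $A=hI+\sum_i\Sigma_i$. The norms $|y|_A=\langle y,Ay\rangle^{1/2}$ and $|u|_*=\langle u,A^{-1}u\rangle^{1/2}$ are dual. For $u\in\mathbb R^d$, put $U=\langle u,X\rangle/h$.

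**Definition 2.** The statement $\mathcal C(n,h,B)$ means that, at bandwidth $h$, for every system of size $n$ and all $z,a,u$,
$$\operatorname{Var}a\le B\|a\|^2,\qquad \mathcal I(U)\le B|u|_*,\qquad |\langle u,Hu\rangle|\le B|u|_*^2.\tag{6}$$

By duality and the symmetry of $H$, (6) implies
$$\mathcal I(a)\le B\|a\|,\qquad |\operatorname{Cov}(a,X)/h|_A\le B\|a\|,\qquad |Hu|_A\le B|u|_*.\tag{7}$$
It also implies $\|H\|\le B/h$, and hence $\operatorname{Cov}(X)\preceq(1+B)hI$ by (1).

**Lemma 1.** *For each $i$, let $v\mapsto p_i(v)R_{iv}$ be a random probability distribution with covariance $\Sigma_i'$. Suppose that $\mathbb ER_{iv}^{-2}\le2$ for all $i,v$. If $h'\ge h/2$, then for every index set $L$,*
$$\mathbb E\Big(h'I+\sum_{i\in L}\Sigma_i'\Big)^{-1}\preceq2\Big(hI+\sum_{i\in L}\Sigma_i\Big)^{-1}.$$

*Proof.* Call the two matrices being inverted $M'$ and $M$. We have
$$\Sigma_i=\tfrac12\sum_{v,v'}p_i(v)p_i(v')(v-v')(v-v')^{\mathsf T}.$$
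So we can write $M=\sum_lw_lw_l^{\mathsf T}$ and $M'=\sum_lr_lw_lw_l^{\mathsf T}$, with deterministic $w_l$ and with each $r_l$ equal to $h'/h$ or to some $R_{iv}R_{iv'}$. In either case $\mathbb E r_l^{-1}\le2$.

Put $b_l=\langle w_l,M^{-1}u\rangle$. Then $u=\sum b_lw_l$ and $\sum b_l^2=\langle u,M^{-1}u\rangle$. The Cauchy–Schwarz inequality gives $\langle u,M'^{-1}u\rangle\le\sum b_l^2/r_l$. Now take expectations. ∎

### A.2 Doubling the number of summands

**Lemma 2.** *If $m\ge8$ and $h\ge10^4$, then $\mathcal C(m,h,1.1)$ implies $\mathcal C(2m,h,300)$.*

*Proof.* **Step 1: the first inequality in (6).** Let $\eta_n\ge1$ be its best constant over all systems of size $n$ and all $z$. We show by induction that $\eta_n\le3/2$ for $m\le n\le2m$.

Let $n>m$. Fix $z$ and a system in which some summand is not constant. Let $\eta\ge1$ be its best constant, attained at some $a$ with $\|a\|=1$. Then $\mathcal I(a)\le\eta$. Conditioning does not increase variances on average, so
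$$\mathbb E\operatorname{Var}(a\mid X_j)\le\eta_{n-1}\sum_{i\ne j}\operatorname{Var}a_i .$$
Thus (5) gives
$$\eta\le(1-1/n)\eta_{n-1}+\eta^2/n.\tag{8}$$
Since $\eta_{n-1}\le3/2$ and $n\ge9$, this excludes $\eta=2$.

Multiply all the summands by $t\in(0,1]$. The resulting laws $P_z$, viewed on one fixed finite product set, are strictly positive and continuous in $t$. They tend to the product law as $t\to0$. So $\eta$ is continuous in $t$, tends to $1$, and never equals $2$. Therefore $\eta<2$ at $t=1$.

Now $\eta^2-1\le3(\eta-1)$, and (8) yields $\eta_n-1\le\frac{n-1}{n-3}(\eta_{n-1}-1)$. Hence
$$\eta_n-1\le0.1\,\frac{(n-1)(n-2)}{(m-1)(m-2)}\le\frac12 .$$

We prove the other two inequalities by a second induction on $n\in(m,2m]$, assuming $\mathcal C(n-1,h,300)$. Fix a system of size $n$. Reveal its summands in an independent, uniformly random order. When $k$ summands remain, let $A_k,H_k,\mathcal I_k$ be the quantities $A,H,\mathcal I(U)$ of the conditioned system. The norm $|u|_*$ still refers to the original system.

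**Step 2: $\mathbb EA_m^{-1}\preceq8A^{-1}$.** Fix $i$. Let $Q_v$ be the law of the other summands given $X_i=v$, and let $\bar Q=\sum_vp_i(v)Q_v$. Then
$$\hat R_{iv}:=\frac{P_z(X_i=v\mid X_j,\ j\ne i)}{p_i(v)}=\frac{dQ_v}{d\bar Q}.$$
The law $Q_{v'}$ is the tilt of $Q_v$ by the vector $\xi=(v-v')/h$, and $|\xi|\le2/h$. Let $\chi$ be the centered log-Laplace transform of $X-X_i$ under $Q_v$. Every tilt has covariance at most $301hI$, so $0\le\chi(\zeta)\le301h|\zeta|^2/2$ for all $\zeta$. By convexity,
$$\mathbb E\hat R_{iv}^{-2}=\mathbb E_{Q_v}\Big(\frac{d\bar Q}{dQ_v}\Big)^3\le\max_{v'}e^{\chi(3\xi)-3\chi(\xi)}\le e^{5418/h}\le2 .$$
By Jensen's inequality, the same bound holds when we condition on only some of the other summands. For a fixed set $L$ of $m$ unrevealed indices, Lemma 1 therefore gives
$$\mathbb E[A_m^{-1}\mid L]\preceq2M_L^{-1},\qquad M_L=hI+\sum_{i\in L}\Sigma_i .$$

For any index set $L$ of size $k$ and any $j\in L$, we have $\Sigma_j\preceq I\preceq M_L/2$. Hence
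$$(M_L-\Sigma_j)^{-1}\preceq M_L^{-1}+2M_L^{-1}\Sigma_jM_L^{-1}.$$
The average over $j\in L$ is at most $(1+2/k)M_L^{-1}$. Since $\prod_{k=m+1}^n(1+2/k)\le4$, the claim follows.

**Step 3: the remaining inequalities.** Consider any system of size $k\in(m,2m]$. Apply the polarized form of (5) to $U$ and $a$, with $\|a\|\le1$. Step 1 gives $\mathcal I(a)\le2$, so by Cauchy–Schwarz,
$$\operatorname{Cov}(U,a)\le\Big(\frac1k\sum_j\mathbb E\,\mathcal I(U\mid X_j)^2\Big)^{1/2}+\frac2k\,\mathcal I(U).$$
Here $\mathcal I(U\mid X_j)$ is computed in the conditioned system. Taking the supremum over $a$ and applying the result along the revealing process gives
$$\mathbb E\mathcal I_k^2\le(1-2/k)^{-2}\,\mathbb E\mathcal I_{k-1}^2.$$
We have $\prod_{k=m+1}^{2m}(1-2/k)^{-1}<5$. So for $m\le k\le n$, the hypothesis and Step 2 give
$$\mathbb E\mathcal I_k^2\le25\cdot1.1^2\,\mathbb E\langle u,A_m^{-1}u\rangle\le242\,|u|_*^2 .$$
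The case $k=n$ proves the second inequality in (6).

Finally, $\langle u,Hu\rangle=|u|^2/h-\operatorname{Var}U$. Iterating (5) gives
$$\langle u,Hu\rangle=\mathbb E\langle u,H_mu\rangle-\sum_{k=m+1}^n\frac{\mathbb E\mathcal I_k^2}k .$$
Its absolute value is at most $(8.8+242)|u|_*^2$. ∎

### A.3 Adding a constant to the bandwidth

We use two standard facts. Suppose that $Y$ has a smooth density $q$ on $\mathbb R^d$ with $-\nabla^2\log q\succeq I/s$. Then
$$\operatorname{Var}\varphi(Y)\le s\,\mathbb E|\nabla\varphi(Y)|^2,\qquad \mathbb Ee^{\varphi(Y)-\mathbb E\varphi(Y)}\le e^{s\ell^2/2},\tag{9}$$
for every smooth $\ell$-Lipschitz function $\varphi$. The first is due to Brascamp and Lieb (1976). The second follows from the Bakry–Émery criterion and Herbst's argument (Ledoux, 2001).

**Lemma 3.** *Let $B\ge1$, $\tau\ge120$, $h_0\ge2B\tau$ and $h=h_0+\tau$. Put*
$$\epsilon=C_3B\tau^{-1/2}+16B^2\tau/h_0,$$
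*where $C_3$ is a suitable absolute constant. If $\mathcal C(n,h_0,B)$ holds, then so does $\mathcal C(n,h,1+\epsilon)$. Moreover, (2) holds at bandwidth $h$ with $\epsilon$ in place of $\varepsilon$.*

*Proof.* **Step 1: a perturbation.** Fix $a$ and $u$. At either bandwidth, replace $\mu_i(v)$ by $\mu_i(v)e^{ta_i(v)}$ and shift the argument of $D$ by $tu$. A dot denotes the derivative at $t=0$. Put $g_i(v)=\dot p_i(v)/p_i(v)$. Direct differentiation gives
$$\dot V=\langle u,\theta\rangle-\mathbb Ea,\qquad \dot\theta=\nabla\dot V=Hu-\operatorname{Cov}(a,X)/h,$$
$$g_i(v)=\mathbb E[a+U\mid X_i=v]-\mathbb E[a+U],$$
with $h_0$ in place of $h$ at the smaller bandwidth.

From now on, quantities with an argument or subscript $y$ refer to bandwidth $h_0$ and the point $y$. Quantities without one refer to bandwidth $h$ and a fixed point $z$. Put $\rho=\|a\|+|u|_*$, and define $\rho(y)$ in the same way. By (6) and (7),
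$$\|g(y)\|_y\le B\rho(y),\qquad |\dot\theta(y)|_{A(y)}\le B\rho(y).\tag{10}$$

Define $Wb=\sum_i\operatorname{Cov}(b_i(X_i),X_i)$. Its adjoint is $W^*\xi=(\langle\xi,X_i\rangle)_i$, and $A=hI+WW^*$. Our goal is the estimate
$$\|g-a-W^*\dot\theta\|\le\epsilon\rho.\tag{11}$$

**Step 2: splitting the Gaussian.** Let $Y$ have density
$$q(y)\propto e^{-V(y)-|z-y|^2/2\tau}.$$
Up to a constant factor, the Gaussian of variance $h$ is the convolution of those of variances $h_0$ and $\tau$. Convolution commutes with differentiation, so
$$p_i(v)=\mathbb E\,p_i(v;Y),\qquad\theta=\mathbb E\,\theta(Y).\tag{12}$$
It also commutes with shifts, so (12) holds along the perturbation, with $q$ perturbed accordingly.

Since $\|H(y)\|\le B/h_0\le1/(2\tau)$,
$$\frac I{2\tau}\preceq-\nabla^2\log q\preceq\frac{2I}\tau .$$
For $|w|\le1$, define
$$L_w=\frac{q(Y-w)}{q(Y)},\qquad R_{iv}=\frac{p_i(v;Y)}{p_i(v)}.$$
Each of these variables has mean one and has the form $e^{\varphi(Y)}$ with $\varphi$ a $(2/\tau)$-Lipschitz function. For $R_{iv}$ this follows from (4).

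By (9), $\mathbb Ee^{k(\varphi-\mathbb E\varphi)}\le e^{4k^2/\tau}$ for all real $k$, and hence $-4/\tau\le\mathbb E\varphi\le0$. It follows that $\|\varphi\|_{L^8}\le C\tau^{-1/2}$ and $\|e^\varphi\|_{L^8}\le C$. Using $|e^\varphi-1|\le|\varphi|(1+e^\varphi)$, each such variable $R$ satisfies
$$\|R-1\|_{L^4}\le C\tau^{-1/2},\qquad\mathbb ER^{-4}\le e^{80/\tau}\le2 .$$
By Cauchy–Schwarz,
$$\mathbb E\frac{(R_{iv}-L_v)^2}{R_{iv}}\le\frac C\tau,\qquad\mathbb E\frac{(L_w-1)^2}{R_{iv}R_{iv'}}\le\frac C\tau.\tag{13}$$
Also, Lemma 1 gives $\mathbb EA(Y)^{-1}\preceq2A^{-1}$, and (12) gives $\mathbb E\|a\|_Y^2\le\|a\|^2$. Therefore
$$\mathbb E\rho(Y)^2\le4\rho^2.\tag{14}$$

**Step 3: the perturbation of $q$ has little effect.** Put
$$\bar g_i(v)=\mathbb E[g_i(v;Y)R_{iv}],\qquad\bar\theta=\mathbb E\dot\theta(Y).$$
Differentiating (12) gives
$$g_i(v)-\bar g_i(v)=-\operatorname{Cov}(R_{iv},\dot V(Y)),\qquad\dot\theta-\bar\theta=-\operatorname{Cov}(\theta(Y),\dot V(Y)).$$
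By (9), (10) and (14),
$$\operatorname{Var}\dot V(Y)\le2\tau\,\mathbb E|\dot\theta(Y)|^2\le\omega\rho^2,\qquad\omega=8B^2\tau/h_0.$$
This holds for every perturbation. For the perturbations $(b,0)$ and $(0,u')$ it reads
$$\operatorname{Var}(\mathbb E_Yb)\le\omega\|b\|^2,\qquad\operatorname{Var}\langle u',\theta(Y)\rangle\le\omega|u'|_*^2 .$$
Now $\langle b,g-\bar g\rangle=-\operatorname{Cov}(\mathbb E_Yb,\dot V(Y))$. So Cauchy–Schwarz and duality give
$$\|g-\bar g\|\le\omega\rho,\qquad\|W^*(\dot\theta-\bar\theta)\|\le|\dot\theta-\bar\theta|_A\le\omega\rho.\tag{15}$$

**Step 4: the averaged response is almost linear.** By (3), the quantity $p_i(v;y+v)D(y+v)/\mu_i(v)$ does not depend on $v$. Taking its logarithmic derivative along the perturbation shows that
$$g_i(v;y+v)-\dot V(y+v)-a_i(v)$$
does not depend on $v$ either. For two values $v,v'$, put $w_r=rv+(1-r)v'$, which lies in the unit ball. Then
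$$g_i(v;y+v)-g_i(v';y+v')-a_i(v)+a_i(v')=\int_0^1\langle\dot\theta(y+w_r),v-v'\rangle\,dr .$$
Integrate this identity against $q(y)\,dy$, using $\int\varphi(y+w)q(y)\,dy=\mathbb E[\varphi(Y)L_w]$. For the family $\bar e=\bar g-a-W^*\bar\theta$, the result is
$$\begin{aligned}\bar e_i(v)-\bar e_i(v')={}&\mathbb E\big[g_i(v;Y)(R_{iv}-L_v)\big]-\mathbb E\big[g_i(v';Y)(R_{iv'}-L_{v'})\big]\\&+\int_0^1\mathbb E\big[\langle\dot\theta(Y),v-v'\rangle(L_{w_r}-1)\big]\,dr .\end{aligned}$$
By Cauchy–Schwarz and (13),
$$(\bar e_i(v)-\bar e_i(v'))^2\le\frac C\tau\,\mathbb E\Big[g_i(v;Y)^2R_{iv}+g_i(v';Y)^2R_{iv'}+\langle\dot\theta(Y),v-v'\rangle^2R_{iv}R_{iv'}\Big].$$

Multiply by $\frac12p_i(v)p_i(v')$ and sum over $v$, $v'$ and $i$. The factors $R$ turn $p_i$ into $p_i(\cdot\,;Y)$, under which $g_i(\cdot\,;Y)$ has mean zero. With (10) and (14), we obtain
$$\|\bar e\|^2\le\frac C\tau\,\mathbb E\Big[\|g(Y)\|_Y^2+|\dot\theta(Y)|_{A(Y)}^2\Big]\le\frac{C_3^2B^2}{\tau}\rho^2 .$$
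Together with (15), this proves (11).

**Step 5: solving for the response.** Put $e=g-a-W^*\dot\theta$. Along the perturbation, (1) reads $z+tu=h\theta+\sum_i\sum_vp_i(v)v$. Differentiating,
$$u=h\dot\theta+Wg=A\dot\theta+W(a+e).$$
Hence
$$\dot\theta=A^{-1}u-A^{-1}W(a+e),\qquad g=W^*A^{-1}u+(I-W^*A^{-1}W)(a+e).$$
Since $WW^*\preceq A$, both $A^{-1/2}W$ and $I-W^*A^{-1}W$ have norm at most one.

Taking $u=0$ and using (11) gives $\operatorname{Var}a=\langle a,g\rangle\le(1+\epsilon)\|a\|^2$. Taking $a=0$ gives
$$\mathcal I(U)=\|g\|\le(1+\epsilon)|u|_*,\qquad|Hu-A^{-1}u|_A\le\epsilon|u|_* .$$
The last bound implies $|\langle u,(H-A^{-1})u\rangle|\le\epsilon|u|_*^2$. This is (2), and it includes the third inequality in (6). ∎

### A.4 Completing the induction

Let $n=8$ and $h\ge10^4$. Then $\operatorname{Var}a\le8\|a\|^2$, $\operatorname{Cov}(X)\preceq64I$ and $A\preceq2hI$. Hence
$$\mathcal I(U)^2\le512|u|^2/h^2\le|u|_*^2,\qquad0\preceq H\preceq I/h\preceq2A^{-1}.$$
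So $\mathcal C(8,h,300)$ holds.

Choose an absolute constant $\tau_0\ge120$, and then an absolute constant $h_*\ge10^4$, so that Lemma 3 applies with $B=300$, $\tau=\tau_0$ and $\epsilon\le0.1$ for all $h_0\ge h_*$. Applying Lemma 3 and then Lemma 2, repeatedly, gives
$$\mathcal C(8\cdot2^k,h,300)\qquad\text{for all }k\ge0\text{ and all }h\ge h_*+k\tau_0 .$$

Now let $h\ge C_0\log(n+1)$, and put $\tau=h^{2/3}$ and $h_0=h-\tau$. If $C_0$ is large, then $h_0\ge h/2$, the statement $\mathcal C(n,h_0,300)$ holds, and Lemma 3 applies. Its error is at most $C_1h^{-1/3}=\varepsilon$ for an absolute constant $C_1\ge4$. Enlarging $C_0$ makes $\varepsilon\le1/10$. This proves (2), together with
$$\mathcal C(n,h,1+\varepsilon).\tag{16}$$
Finally, $A(z)\preceq(h+n)I$, so $V$ is strongly convex. This gives Q1–Q3. ∎

## Appendix B: Proof of Theorem 2

Assume $\kappa=1$, and let $\nu$ be the number of events, so that $|X|\le\nu$. Put
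$$c_0=\frac1{20C_0},\qquad r=4e^{c_0h},\qquad r_0=2\lambda+h .$$
If $C_2$ is large, then $h\ge1$ and $r\ge16r_0^2$.

**Step 1: strong convexity on the ball $|z|\le r$.** On this ball, $\mathbb E|z-X|^2\le(r+\lambda)^2+\lambda\le5r^2$. Jensen's inequality gives $D(z)\ge e^{-3r^2}$. Therefore
$$\mathbb E_ze^\nu\le e^{3r^2}\,\mathbb Ee^\nu\le e^{4r^2},\qquad\text{and so}\qquad\mathbb E_z\nu^j\le Cr^{2j}\quad(1\le j\le4).$$

Let $n=\lceil C'r^{10}\rceil$, with $C'$ a large absolute constant. Consider $n$ independent events, each present with probability $\lambda/(n+\lambda)$ and located according to the normalized intensity. The law of this process has a density with respect to the Poisson law proportional to
$$w(\nu)=\prod_{0\le j<\nu}(1-j/n)_+,\qquad0\le1-w(\nu)\le\nu^2/n.$$
Mark its quantities with a tilde. Then $d\tilde P_z/dP_z=w/\mathbb E_zw$ and $\mathbb E_zw\ge1/2$. Hence
$$\Big|\frac{d\tilde P_z}{dP_z}-1\Big|\le\frac{2(\nu^2+\mathbb E_z\nu^2)}n .$$
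The moment bounds show that the two covariance operators of $X$ differ by at most $Cr^8/n$ in norm. They also give $\tilde A(z)\preceq(h+\tilde{\mathbb E}_z\nu)I\preceq(h+Cr^2)I$.

Since $\log(n+1)\le10c_0h+C$, Theorem 1 applies to the new process when $C_2$ is large. By (1) and (2),
$$H(z)\succeq\Big(\frac{0.9}{h+Cr^2}-\frac{Cr^8}{nh^2}\Big)I\succeq\frac{c}{h+r^2}\,I\qquad(|z|\le r),$$
provided that $C'$ is large enough.

**Step 2: the gradient outside the ball.** The Mecke formula (Last and Penrose, 2017) states that $\mathbb E\sum_{x\in S}\varphi(x,S-\delta_x)=\int\mathbb E\varphi(x,S)\,\Lambda(dx)$ for $\varphi\ge0$, where $\Lambda$ is the intensity measure. It gives
$$\mathbb E\sum_{x\in S}e^{-|z-X+k_x|^2/2h}=\lambda D(z).$$
Divide by $D(z)$ and use $e^t\ge1+t$:
$$\lambda=\mathbb E_z\sum_{x\in S}\exp\Big(-\frac{\langle k_x,z-X\rangle}h-\frac{|k_x|^2}{2h}\Big)\ge\frac{\mathbb E_z\nu}2-\frac{\mathbb E_z\langle X,z-X\rangle}h .$$
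Let $z_0\in\mathbb H$ and put $\Delta=|z-X|$. Using (1) and $\nu\ge|z|-\Delta$,
$$\begin{aligned}h\langle z-z_0,\theta(z)\rangle&\ge\mathbb E_z\big[\Delta^2-|z_0|\Delta+\tfrac h2\nu\big]-h\lambda\\&\ge\tfrac h2|z|-h\lambda-\tfrac14\big(|z_0|+\tfrac h2\big)^2 .\end{aligned}$$
Since $h\ge1$, it follows that
$$\langle z-z_0,\theta(z)\rangle>0\qquad\text{whenever }|z|>r_0+|z_0|^2.\tag{17}$$

**Step 3: conclusion.** By Step 1, $V$ has a unique minimizer $z_c$ on the ball $|z|\le r$. By (17) with $z_0=0$, we have $|z_c|\le r_0$, and so $\theta(z_c)=0$.

We claim that $\langle z-z_c,\theta(z)\rangle>0$ for every $z\ne z_c$. Inside the ball this follows from strong convexity. Outside it follows from (17), because $r\ge r_0+r_0^2$. This proves Q1 and Q2.

For $|z|\ge r$,
$$D(z)\le P(\nu\ge r/2)+e^{-r^2/8h}\le e^{2\lambda-r/2}+e^{-2r}<e^{-r/4}=\alpha_0 .$$
So for $\alpha\ge\alpha_0$, the set $\{D\ge\alpha\}$ is a sublevel set of a strongly convex function on the ball. ∎

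## Appendix C: Proof of Proposition 1

Assume $\kappa=1$, and let $\pi_j=P(\nu=j)$. For $w\perp v$,
$$D(tv+w)=e^{-|w|^2/2h}\phi(t),\qquad\phi(t)=\sum_j\pi_je^{-(t-j)^2/2h}.$$
For both laws, multiplying the ratios of consecutive probabilities gives $1-j^2/m\le\pi_{m+j}/\pi_m\le1$ for all integers $j$. So for $|t|\le1$ and $h\ge1$,
$$\frac{\phi(m+t)}{\pi_m}=\vartheta(t)+O\Big(\frac{h^{3/2}}m\Big),\qquad\vartheta(t)=\sum_{j\in\mathbb Z}e^{-(t-j)^2/2h}.$$
The function $\vartheta$ has period one, and Poisson summation gives
$$\vartheta(0)-\vartheta(\tfrac12)=4\sqrt{2\pi h}\sum_{l\ge1\text{ odd}}e^{-2\pi^2hl^2}\ge4\sqrt{2\pi h}\;m^{\gamma-1}.$$
For large $m$ this dominates the error term. Hence $\phi(m+\frac12)<\min\{\phi(m),\phi(m+1)\}$, and Q3 fails.

The minimum of $\phi$ on $[m,m+1]$ gives a critical point of $D$ that is not a maximum, so Q1 fails. Every maximizer of $D$ lies on the line $\mathbb Rv$, and $\phi$ is not unimodal, so Q2 fails. ∎

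## Appendix D: Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Assume $\kappa=1$. The identities (3) hold for general laws, with integrals in place of sums. By Theorem 1 and (1), $0\preceq\nabla^2V_i\preceq I/h$. So the function
$$v\mapsto-V_i(z-v)-\langle\theta(z),v\rangle$$
has gradient at most $2/h$ on the unit ball, and oscillation at most $4/h$ there.

Thus the law of $X_i$ under $P_z$ has a density between $e^{-4/h}$ and $e^{4/h}$ with respect to the tilt of $\mu_i$ by $\theta(z)$. Their covariances agree within the same factors, so
$$e^{-4/h}\nabla^2\psi(\theta(z))\preceq A(z)\preceq e^{4/h}\nabla^2\psi(\theta(z)).$$
Since $4/h\le\varepsilon\le1/10$, inequality (2) gives
$$(1-\delta)\nabla^2\psi(\theta(z))\preceq H(z)^{-1}\preceq(1+\delta)\nabla^2\psi(\theta(z)).$$

Put $V_c(y)=V(z_c+y)-V(z_c)$. This function is smooth and strongly convex, so $\theta$ is a diffeomorphism of $\mathbb H$. The convex conjugate $V_c^*$ has Hessian $H(z)^{-1}$ at $\theta(z)$. Both $V_c^*$ and $\psi$ vanish at the origin, together with their gradients. Integrating twice along rays gives
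$$(1-\delta)\psi\le V_c^*\le(1+\delta)\psi .$$
Taking conjugates proves the theorem. ∎

*Proof of Proposition 2.* We use the embedding of Wynne and Nagy (2021). Let $\Phi$ be the feature map of the Gaussian kernel, so that $\langle\Phi(z),\Phi(x)\rangle=e^{-|z-x|^2/2h}$. Since the kernel is smooth and translation invariant, $\Phi$ and its first two derivatives are uniformly bounded. We have
$$\hat D_N(z)-D(z)=\langle\Phi(z),\zeta_N\rangle,$$
where $\zeta_N$ is the mean of $N$ independent, bounded, centered vectors in a separable Hilbert space. So $\hat D_N-D$ and its first two derivatives tend to zero uniformly, almost surely, and are $O_P(N^{-1/2})$.

Fix $\alpha_1\in(\alpha_0,\alpha)$. The set $\mathcal K=\{D\ge\alpha_1\}$ is closed and convex, and $H\succeq\beta I$ on it for some $\beta>0$. For large $N$, the set $\{\hat D_N\ge\alpha\}$ is a nonempty subset of $\mathcal K$, and $-\nabla^2\log\hat D_N\succeq\beta I/2$ on $\mathcal K$. This gives convexity and uniqueness. It also gives
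$$|\hat z_N-z_c|\le\frac2\beta\,|\nabla\log\hat D_N(z_c)|=O_P(N^{-1/2}).\qquad∎$$

## Appendix E: Proof of Theorem 4

We use the standard passage from spectral independence to a spectral gap (Alev and Lau, 2020; Anari, Liu and Oveis Gharan, 2020; Chen and Eldan, 2022).

By (16) and duality, $\mathcal I(F)^2\le(1+\varepsilon)\operatorname{Var}F$ for every function $F$, in every system of size at most $n$. Apply (5) repeatedly until one summand remains:
$$\frac1n\sum_i\mathbb E\operatorname{Var}(F\mid X_j,\ j\ne i)\ge\prod_{k=2}^n\Big(1-\frac{1+\varepsilon}k\Big)\operatorname{Var}F\ge c\,n^{-1-\varepsilon}\operatorname{Var}F .$$
The left side is the Dirichlet form of the Gibbs sampler, which proves the first claim.

For the Ising model, raise each diagonal entry of $J$ to $1/h$. This preserves both $\pi$ and the condition $J\succeq0$. Then $J_{ij}=\langle v_i,v_j\rangle/h$ for some unit vectors $v_i$. Take $X_i=\sigma_iv_i$, where the signs are independent with probabilities proportional to $e^{b_i\sigma_i}$. The law of $\sigma$ under $P_0$ is $\pi$. ∎
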